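\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\Id}{\mathtt{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PT}{\mathcal{P}_{T}}
\newcommand{\PTp}{\mathcal{P}_{T^\bot}}
\DeclareMathOperator{\rank}{rank}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Breakdown of RPCA on Coherent Data:\\ A Sharp Threshold for Dictionary Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Principal Component Analysis (RPCA) fails on coherent low-rank matrices, yet the dictionary pursuit algorithm of \citet{liuli} uses its output as a dictionary. We ask whether the failure stays in the columns that cause it. For an $m\times n$ matrix and regularization parameter $\lambda$, the answer changes at $1/(\lambda^2m)$ columns. Suppose a sufficiently incoherent matrix with randomly located errors is extended by fewer than $1/(\lambda^2m)$ arbitrary columns and fewer than $1/(\lambda^2n)$ arbitrary rows. We prove that RPCA still recovers every entry of that matrix, and that its output has the correct rank. The constant $1$ is optimal, and the failure at the threshold can be nearly total. In particular, there is an uncorrupted $n\times n$ matrix of rank one, with entries in $[0.99,1.01]$ outside a single column, on which every solution of standard RPCA has rank at least $n/6-2$ and at least $n(n-1)/2$ wrong entries. Below the threshold, we prove that dictionary pursuit recovers matrices that RPCA cannot, and we give a two-sided version that allows both the row space and the column space to be coherent.
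\end{abstract}

\section{Introduction}
Large data matrices are rarely clean, and a few grossly wrong entries can ruin a least-squares estimate of their principal subspace. The standard remedy is RPCA \citep{candes,chandra}. Given $X=L_0+S_0\in\mathbb{R}^{m\times n}$, with $L_0$ of low rank and $S_0$ sparse, it solves
\begin{equation}\label{eq:rpca}
\min_L\ \|L\|_*+\lambda\|X-L\|_1,
\end{equation}
usually with $\lambda=1/\sqrt{\max(m,n)}$. The solution is $L_0$ when the errors are randomly located and $L_0$ is sufficiently \emph{incoherent}. Incoherence bounds the largest leverage of a row or column, so one unusually long column violates it.

\citet{liuli} pointed out that coherent data arise naturally, and proposed to recover them by Low-Rank Representation (LRR) \citep{lrr}:
\begin{equation}\label{eq:lrr}
\min_Z\ \|Z\|_*+\lambda\|X-AZ\|_1.
\end{equation}
Their principle is that a coherent row space is harmless if the dictionary $A$ has low rank and its column space contains that of $L_0$. In the absence of training data, they build $A$ from the solution of \eqref{eq:rpca}. Their algorithm therefore improves on RPCA only if a \emph{wrong} solution of \eqref{eq:rpca} can still be a \emph{correct} dictionary, and they left open when this happens. Behind this lies a more basic question, which we have not found in the literature.

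\begin{problem}[Spread of Failure]\label{pb}
Suppose a low-rank matrix becomes incoherent once a few unknown rows and columns are deleted. RPCA will in general be wrong on those rows and columns. How many of them can there be before it goes wrong on the others, or ceases to return a matrix of low rank?
\end{problem}

The guarantees for \eqref{eq:rpca} that we know of do not address Problem~\ref{pb}. They bound the largest leverage, and they exclude a fully corrupted row or column \citep{candes,chandra,hsu,cjsc,cfmy}. For recovering the \emph{whole} matrix, some restriction of this kind is unavoidable \citep{chen}. Work on coherent matrices changes the program, by reweighting \citep{wang} or by using side information \citep{chiang}. Work on outlying columns also changes the program. Outlier Pursuit penalizes column norms and requires the other columns to be free of gross errors \citep{xu,cxcs}, and \citet{rahmani} treat both kinds of error by sparse self-representation. Both \citet{xu} and \citet{rahmani} regard \eqref{eq:rpca} as unable to handle outlying columns.

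The closest results concern other problems. Semidefinite programs for graph clustering recover the large clusters despite outlying nodes \citep{caili} or small clusters \citep{ailon,zurek}. In matrix completion, a specially designed iterative method recovers most rows and columns of any low-rank matrix \citep{kelner}.

We solve Problem~\ref{pb} for the unmodified program \eqref{eq:rpca}. Our contributions are the following.
\begin{itemize}
\item[$\diamond$] Fewer than $1/(\lambda^2m)$ arbitrary columns and fewer than $1/(\lambda^2n)$ arbitrary rows affect neither the other entries of the solution nor its rank (Theorem~\ref{thm:main}). For a suitable $\lambda$, this holds together with randomly located errors at any rate below $1/2$.
\item[$\diamond$] The threshold is sharp, including its constant. At the threshold, large errors can reach every other column (Theorem~\ref{thm:sharp}). A clean input of rank one can even produce an output of linear rank in which most entries are wrong (Theorem~\ref{thm:collapse}).
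\item[$\diamond$] We give conditions under which the algorithm of \citet{liuli} is exact while RPCA is not. A two-sided version handles matrices whose row and column spaces are both coherent, the other case that they left open, provided the coherence comes from few rows and columns (Theorem~\ref{thm:alg}).
\end{itemize}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, Section~\ref{sec:counter} constructs the counterexamples, and Section~\ref{sec:con} lists open problems. The remaining proofs are in the appendices.

\section{Summary of Main Notations}\label{sec:notation}
We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms, and $\|M\|_1$ and $\|M\|_\infty$ for the entrywise norms. A \emph{contraction} is a matrix with $\|M\|\le1$. The $k$th largest singular value is $\sigma_k(M)$, the pseudoinverse is $M^+$, and SVDs are skinny. For index sets $I$ and $J$, the matrix $M_I$ consists of the rows in $I$, and $M_{IJ}$ is the submatrix on $I\times J$. The identity is $\Id$, and $\one$ is a vector or matrix of ones.

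A matrix $U$ with orthonormal columns also denotes their span, and $\|U^Te_i\|_2^2$ is the \emph{leverage} of coordinate $i$. For an $m\times n$ matrix of rank $r$ with SVD $U\Sigma V^T$, the coherence parameters are
\[
\mu_1=\frac mr\max_i\|U^Te_i\|_2^2,\qquad \mu_2=\frac nr\max_j\|V^Te_j\|_2^2 .
\]
The operators $\mathcal{P}_\Omega$ and $\mathcal{P}_{\Omega^\bot}$ keep the entries inside and outside a set $\Omega$. We put $n_1=\max(m,n)\ge3$ and $n_2=\min(m,n)$. The letters $c$, $c'$ and $C$ denote positive numerical constants. A solution of \eqref{eq:rpca} is written $\hat L$, with SVD $\hat U\hat\Sigma\hat V^T$.

\section{On the Failure of RPCA on Coherent Data}\label{sec:results}
We first describe the model and the reason RPCA fails in it. We then state the threshold and apply it to dictionary pursuit.

\subsection{Coherent Data with an Incoherent Core}
Whatever the input, every solution of \eqref{eq:rpca} satisfies
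\begin{equation}\label{eq:cap}
\max_j\|\hat V^Te_j\|_2^2\le\lambda^2m,\qquad
\max_i\|\hat U^Te_i\|_2^2\le\lambda^2n,\qquad
\rank(\hat L)\le\lambda^2mn
\end{equation}
(see Lemma~\ref{lem:opt}). Thus RPCA cannot return $L_0$ if a single column of $L_0$ has leverage above $\lambda^2m$, even when $S_0=0$.

To separate such columns from the rest, fix a set $I$ of $m-a$ rows and a set $J$ of $n-b$ columns. We call $I\times J$ the \emph{core}, and we call the other $a$ rows and $b$ columns \emph{exceptional}. No algorithm below is given $I$ or $J$. We assume that
\[
X_{IJ}=L_c+S_c ,
\]
where $L_c$ is a fixed matrix of rank $r\ge1$ with SVD $U\Sigma V^T$. Its largest leverages are
\[
\tau_1=\max_i\|U^Te_i\|_2^2=\frac{\mu_1(L_c)\,r}{m-a},\qquad
\tau_2=\max_j\|V^Te_j\|_2^2=\frac{\mu_2(L_c)\,r}{n-b}.
\]
Note that $\tau_1\ge1/m$ and $\tau_2\ge1/n$. The matrix $S_c$ vanishes outside a random set $\Omega$, which contains each of the $mn$ positions independently with probability $\rho\in[0,1/2)$. We put $\eta=1/2-\rho$. The values of $S_c$, and all entries of $X$ outside the core, are arbitrary and may depend on $\Omega$. The exceptional rows and columns may thus be coherent data, outliers, or a mixture of the two.

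\subsection{The Threshold $1/(\lambda^2m)$}
\noindent\textbf{Main Result:} Below the threshold, the errors of RPCA stay in the exceptional rows and columns.

\begin{theorem}[Below the Threshold]\label{thm:main}
Suppose that
\[
b<\frac1{\lambda^2m}\qquad\text{and}\qquad a<\frac1{\lambda^2n},
\]
and put $\gamma=\sqrt{(1-\lambda^2mb)(1-\lambda^2na)}$. There is a numerical constant $c>0$ such that, if
\begin{equation}\label{eq:cond}
(\tau_1+\tau_2)\log n_1\le c\eta^2,\qquad
\tau_1\tau_2\le c\eta^2\gamma^2\lambda^2,\qquad
\lambda^2(\rho n_1+\log n_1)\le c\gamma^2,
\end{equation}
then with probability at least $1-n_1^{-10}$ every solution of \eqref{eq:rpca} satisfies
\[
\hat L_{IJ}=L_c,\qquad \rank(\hat L)=r,\qquad
\sigma_k(L_c)\le\sigma_k(\hat L)\le\sigma_k(L_c)/\gamma\quad(1\le k\le r).
\]
In particular, if $a=0$ then $\hat L$ has exactly the column space of $L_c$.
\end{theorem}

The second condition in \eqref{eq:cond} is the usual bound on $\|UV^T\|_\infty$, with that quantity replaced by its upper bound $\sqrt{\tau_1\tau_2}$. It restricts the theorem to ranks of order at most $\sqrt{n_2}$ when $\lambda\le1/\sqrt{n_1}$.

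For $n\ge m$ and the standard choice $\lambda=1/\sqrt n$, the threshold is $n/m$ columns, and $\rho$ may be a small constant. A smaller $\lambda$ raises the threshold. The choice $\lambda^{-2}=C\max(n_1,mb,na)$ meets the third condition for every $\rho<1/2$. If the first condition holds and $\mu_1(L_c)\mu_2(L_c)r^2\le c'\eta^2n_2$, then a fraction
\[
\frac{c'\eta^2}{\mu_1(L_c)\,\mu_2(L_c)\,r^2}
\]
of the rows and of the columns may be exceptional. Outlier Pursuit tolerates a larger fraction of columns, of order $1/(\mu_2r)$ \citep{xu}, but its guarantee covers neither exceptional rows nor gross errors in the core.

The next theorem shows that the threshold cannot be raised. By transposition, the same is true for rows.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $m\ge3$, $\lambda<1/\sqrt{n_1}$ and $b=\lceil1/(\lambda^2m)\rceil<n$. There is a positive rank-one matrix $L_0$ whose last $n-b$ columns form a matrix with $\mu_1\le8$ and $\mu_2=1$, and which has the following property. On the input $X=L_0$, every solution of \eqref{eq:rpca} has an entry with relative error at least $1/4$ in each of those $n-b$ columns.
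\end{theorem}

One might still expect the solution to have low rank and to be wrong only in a few rows and columns. Both expectations are false.

\begin{theorem}[Collapse]\label{thm:collapse}
Let $R\ge12$ be the order of a Hadamard matrix, and suppose that $R$ divides $m$ and $n$. Let $\lambda=\sqrt{R/(mn)}$ and $b=n/R=1/(\lambda^2m)$. There is a rank-one matrix $L_0$, with entries in $(0,2100R)$ in its first $b$ columns and in $(0.99,1.01)$ elsewhere, such that on the input $X=L_0$:
\begin{itemize}
\item[(a)] every solution of \eqref{eq:rpca} has rank at least $R/6-2$, and some solution has rank $R$;
\item[(b)] every solution agrees with $L_0$ in at most $R(R+1)/2$ entries;
\item[(c)] if $R<m$, the column space of no solution contains that of $L_0$.
\end{itemize}
\end{theorem}

By \eqref{eq:cap}, no input at all can produce a rank above $R$. The case $m=n=R$ is the example in the abstract, with $\lambda=1/\sqrt n$ and one exceptional column. For another example, take $m=n=4R$ large, so that $\lambda=1/(2\sqrt n)$. With four long columns, more than $96\%$ of the entries are wrong and the rank is linear in $n$. If one of the four is scaled back to ordinary length, Theorem~\ref{thm:main} applies: the rank is one, and only the three long columns can be wrong.

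Theorem~\ref{thm:collapse} concerns exact recovery. Its construction uses exponentially small scales, and we do not claim that most of the errors are large. The large errors are supplied by Theorem~\ref{thm:sharp}.

\subsection{Unsupervised Algorithms for Matrix Recovery}
We now assume that $X=L_0+S_0$, where $S_0$ vanishes outside $\Omega$, and where $L_0$ and its core $L_c=(L_0)_{IJ}$ both have rank $r$. The aim is to recover all of $L_0$.

The algorithm of \citet{liuli} solves \eqref{eq:rpca} with $\lambda=1/\sqrt{n_1}$ and keeps the singular values above $10^{-3}\sigma_1(\hat L)$. It scales the nonzero columns of the result to unit length, calls this matrix $A$, and outputs $AZ$, where $Z$ solves \eqref{eq:lrr} with the same $\lambda$. When there are exceptional rows, $\hat L$ need not have the correct column space, and this algorithm can fail. Algorithm~\ref{alg} handles that case by running LRR on both sides.

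\begin{algorithm}[h]
\caption{Two-Sided Dictionary Pursuit}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} data matrix $X$ and parameter $\lambda$.
\STATE \textbf{1.} Solve \eqref{eq:rpca} and compute the SVD $\hat L=\hat U\hat\Sigma\hat V^T$.
\STATE \textbf{2.} Let $Z_1$ minimize $\|Z\|_*+\|X-\hat UZ\|_1$.
\STATE \textbf{3.} Let $Z_2$ minimize $\|Z\|_*+\|X^T-\hat VZ\|_1$.
\STATE \textbf{output:} $Z_2^T\hat\Sigma^{-1}Z_1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact Recovery]\label{thm:alg}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold with probability at least $1-3n_1^{-10}$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} outputs $L_0$.
\item[(b)] Suppose also that $a=0$ and $\lambda=1/\sqrt{n_1}$, and that $\kappa=\sigma_1(L_c)/\sigma_r(L_c)$ satisfies $\kappa<1000\gamma$ and $\kappa^2\tau_1\tau_2<\eta^2\lambda^2$. Then the algorithm of \citet{liuli} outputs $L_0$.
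\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:alg}. The hypotheses are unchanged when an exceptional column is rescaled, so its leverage can be arbitrarily close to $1$. For $n\ge2m$, part (b) and \eqref{eq:cap} therefore give matrices on which the algorithm of \citet{liuli} is exact and RPCA is not. In part (a), both $\mu_1(L_0)$ and $\mu_2(L_0)$ can be arbitrarily close to their largest possible values.

For wide matrices, the existence of a core follows from a moment bound. For $p\ge1$, define
\[
\mu_2^{(p)}(L_0)=\frac nr\Big(\frac1n\sum_{j=1}^n\ell_j^{\,p}\Big)^{1/p},
\]
where $\ell_1,\dots,\ell_n$ are the leverages of the columns of $L_0$. This equals $1$ at $p=1$ and tends to $\mu_2(L_0)$ as $p\to\infty$.

\begin{corollary}\label{cor}
Let $p>1$, $n\ge m\log n$ and $\lambda=1/\sqrt n$, and let $L_0$ have rank $r$. Suppose that
\[
\rho\le c',\qquad \mu_1(L_0)\,r\log n\le c'm,\qquad \mu_1(L_0)\,\mu_2^{(p)}(L_0)\,r^2\le c'm^{1-1/p}.
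\]
Then, with probability at least $1-3n^{-10}$, every solution of \eqref{eq:rpca} has the column space of $L_0$, and Algorithm~\ref{alg} outputs $L_0$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. To recover the column space, it thus suffices to bound any moment of the leverages above the first. Theorem~\ref{thm:collapse} with $R=m$ shows that the first moment does not suffice.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The solution has no explicit form on the exceptional rows and columns, so we do not try to guess it. We start from an optimal dual matrix, keep its exceptional rows and columns, and replace its core.

\subsection{Settings and Some Basic Lemmas}
Let $f(L)$ be the objective of \eqref{eq:rpca}, and let $\mathcal{G}=\{G:\|G\|\le1,\ \|G\|_\infty\le\lambda\}$. The first lemma collects the standard optimality conditions.

\begin{lemma}\label{lem:opt}
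For all $G\in\mathcal{G}$ and all $L$ we have $f(L)\ge\ip GX$, with equality if and only if
\begin{equation}\label{eq:opt}
\ip GL=\|L\|_*\qquad\text{and}\qquad\ip G{X-L}=\lambda\|X-L\|_1 .
\end{equation}
A matrix $L$ solves \eqref{eq:rpca} if and only if \eqref{eq:opt} holds for some $G\in\mathcal{G}$. Such a $G$ then satisfies \eqref{eq:opt} with every solution $\hat L$, and
\begin{equation}\label{eq:sv}
G\hat V=\hat U,\qquad G^T\hat U=\hat V.
\end{equation}
Moreover, \eqref{eq:cap} holds.
\end{lemma}
\begin{proof}
The first claim is the sum of $\|L\|_*\ge\ip GL$ and $\lambda\|X-L\|_1\ge\ip G{X-L}$. The existence of $G$ is the condition $0\in\partial f(L)$. For such a $G$, the optimal value is $\ip GX$, so every solution gives equality. The identity $\sum_k\sigma_k(\hat L)\,\hat u_k^TG\hat v_k=\sum_k\sigma_k(\hat L)$ forces $\hat u_k^TG\hat v_k=1$ for each singular pair, which gives \eqref{eq:sv}. The columns of $G$ have squared length at most $\lambda^2m$ and its rows at most $\lambda^2n$, so \eqref{eq:sv} gives the two leverage bounds. The column leverages sum to the rank, which gives the third bound.
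\end{proof}

The second lemma describes all ways of completing three blocks to a contraction. It is due to \citet{dkw}; see also \citet{parrott}. Empty blocks are allowed.

\begin{lemma}[Davis, Kahan and Weinberger]\label{lem:dkw}
Suppose that $\left[\begin{smallmatrix}P\\D\end{smallmatrix}\right]$ and $[\,Q\ \ D\,]$ are contractions and that $\|D\|<1$. Put
\[
K_1=P(\Id-D^TD)^{-1/2},\qquad K_2=Q^T(\Id-DD^T)^{-1/2},\qquad C_i=(\Id-K_iK_i^T)^{1/2}\quad(i=1,2).
\]
Then $\left[\begin{smallmatrix}M&P\\Q&D\end{smallmatrix}\right]$ is a contraction if and only if $M=-K_1D^TK_2^T+C_1ZC_2$ for some contraction $Z$.
\end{lemma}

\subsection{A Critical Lemma}
The exceptional entries may depend on $\Omega$, so we need a property of $\Omega$ that holds for all perturbations at once. We obtain it by symmetrization and contraction, a standard method that \citet{elsener} also apply to matrix estimation with the $\ell_1$ loss.

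\begin{lemma}\label{lem:noise}
Fix a submatrix of positions, and fix subspaces $U$ and $V$, possibly zero, on its rows and columns. Suppose their leverages are at most $\tau_1$ and $\tau_2$, with $(\tau_1+\tau_2)\log n_1\le c\eta^2$. Put $\PTp(\Delta)=(\Id-UU^T)\Delta(\Id-VV^T)$ and $\nu=C\sqrt{\rho n_1+\log n_1}$. With probability at least $1-n_1^{-10}$, every matrix $\Delta$ on these positions satisfies
\begin{equation}\label{eq:noise}
\|\mathcal{P}_{\Omega^\bot}(\Delta)\|_1-\|\mathcal{P}_\Omega(\Delta)\|_1\ \ge\ \eta\|\Delta\|_1-\nu\|\PTp(\Delta)\|_* .
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega$. The left side of \eqref{eq:noise} equals $2\eta\|\Delta\|_1-2\sum(\delta_{ij}-\rho)|\Delta_{ij}|$. It therefore suffices to show that $\zeta\le1/2$, where
\[
\zeta=\sup_{\Delta\in\mathcal{K}}\sum_{i,j}(\delta_{ij}-\rho)|\Delta_{ij}|,\qquad
\mathcal{K}=\{\Delta:\eta\|\Delta\|_1+\nu\|\PTp(\Delta)\|_*\le1\}.
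\]
Put $k=10\log n_1$, and write $|x|_k=(\mathbb{E}|x|^k)^{1/k}$ for a random variable $x$. Let $\Xi_{ij}=\delta_{ij}-\delta'_{ij}$, where $\delta'$ is an independent copy of $\delta$. Jensen's inequality gives $|\zeta|_k\le\big|\sup_{\mathcal{K}}\sum\Xi_{ij}|\Delta_{ij}|\big|_k$.

The contraction principle \citep[Theorem~4.12]{lt} implies that, for independent uniform signs $\varepsilon_i$ and any bounded set of vectors $t$,
\[
\Big|\sup_t\big|\textstyle\sum_i\varepsilon_i|t_i|\big|\Big|_k\le2\,\Big|\displaystyle\sup_t\big|\textstyle\sum_i\varepsilon_it_i\big|\Big|_k .
\]
The entries of $\Xi$ are independent and symmetric, so we may apply this conditionally on their absolute values, with $t_{ij}=|\Xi_{ij}|\Delta_{ij}$. Let $\PT$ be the projection complementary to $\PTp$. Since $\ip\Xi\Delta=\ip{\PT(\Xi)}\Delta+\ip\Xi{\PTp(\Delta)}$, we obtain
\begin{equation}\label{eq:zeta}
|\zeta|_k\le\frac2\eta\,\big|\|\PT(\Xi)\|_\infty\big|_k+\frac2\nu\,\big|\|\Xi\|\big|_k .
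\end{equation}

Each entry of $\PT(\Xi)$ has the form $\ip\Xi{\PT(e_ie_j^T)}$, and $\|\PT(e_ie_j^T)\|_F^2\le\tau_1+\tau_2$. By Hoeffding's inequality, its $|\cdot|_k$ norm is $O(\sqrt{k(\tau_1+\tau_2)})$. Taking the maximum over all entries costs a factor $n_1^{2/k}\le2$.

For a matrix with i.i.d.\ centered entries, $\mathbb{E}\|\Xi\|$ is at most a constant times the expected largest length of a row or column \citep{seginer}. Here the squared lengths are binomial with mean at most $2\rho n_1$, so $\mathbb{E}\|\Xi\|=O(\sqrt{\rho n_1+\log n_1})$. A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ \citep[Theorem~6.10]{blm}. Hence $\big|\|\Xi\|\big|_k=O(\sqrt{\rho n_1+\log n_1})$ as well.

For $c$ small and $C$ large, \eqref{eq:zeta} is thus at most $1/(2e)$. Markov's inequality gives $\Pr(\zeta>1/2)\le e^{-k}=n_1^{-10}$.
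\end{proof}

\subsection{Dual Conditions}
From now on, assume that \eqref{eq:noise} holds on the core, with $U$ and $V$ the singular subspaces of $L_c$. For $c$ small, the third condition in \eqref{eq:cond} gives $\lambda\nu\le\gamma$. Fix a solution $\hat L$ and a matrix $G\in\mathcal{G}$ satisfying \eqref{eq:opt}.

\begin{lemma}\label{lem:dual}
We have $\hat L_{IJ}=L_c$ if there is a matrix $F$ on the core such that:
\begin{itemize}
\item[(a)] $\ip F{L_c}\ge\ip{G_{IJ}}{L_c}$;
\item[(b)] for every contraction $W$ with $U^TW=0$ and $WV=0$, replacing the core of $G$ by $F+\gamma W$ yields a contraction;
\item[(c)] $\|F\|_\infty<\eta\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Delta=\hat L_{IJ}-L_c$, and choose $W$ as in (b) with $\ip W\Delta=\|\PTp(\Delta)\|_*$. The matrix $G$ maximizes $\ip\cdot{\hat L}$ over all contractions, so (b) gives $\ip{G_{IJ}-F-\gamma W}{\hat L_{IJ}}\ge0$. Since $\ip W{L_c}=0$, (a) gives $\ip{G_{IJ}-F-\gamma W}{L_c}\le0$. Subtracting these,
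\[
\ip{G_{IJ}}\Delta\ \ge\ -\|F\|_\infty\|\Delta\|_1+\gamma\|\PTp(\Delta)\|_* .
\]
At core positions outside $\Omega$ we have $X-\hat L=-\Delta$, so \eqref{eq:opt} gives $G_{ij}\Delta_{ij}=-\lambda|\Delta_{ij}|$. At the other core positions, $G_{ij}\Delta_{ij}\le\lambda|\Delta_{ij}|$. By \eqref{eq:noise},
\[
\ip{G_{IJ}}\Delta\ \le\ -\eta\lambda\|\Delta\|_1+\lambda\nu\|\PTp(\Delta)\|_* .
\]
As $\lambda\nu\le\gamma$, the two bounds imply $(\eta\lambda-\|F\|_\infty)\|\Delta\|_1\le0$. By (c), $\Delta=0$.
\end{proof}

\subsection{Dual Certificates}
\begin{lemma}\label{lem:cert}
Under the hypotheses of Theorem~\ref{thm:main}, a matrix $F$ as in Lemma~\ref{lem:dual} exists.
\end{lemma}
\begin{proof}
Order the indices so that $G=\left[\begin{smallmatrix}G_{IJ}&P\\Q&D\end{smallmatrix}\right]$. Put $s_1=\lambda^2mb$, $s_2=\lambda^2na$ and $\gamma_i=\sqrt{1-s_i}$, so that $\gamma=\gamma_1\gamma_2$. The entries of $G$ are at most $\lambda$ in magnitude, and hence
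\[
\|D\|^2\le\lambda^2ab\le\frac1{\lambda^2mn}\le\frac{\tau_1\tau_2}{\lambda^2}\le\frac12 .
\]
Thus Lemma~\ref{lem:dkw} applies, and $G_{IJ}=-K_1D^TK_2^T+C_1Z_0C_2$ for a contraction $Z_0$.

The exceptional columns of $G$ have squared Frobenius norm at most $s_1$. Therefore
\[
P^TP\preceq s_1\Id-D^TD\preceq s_1(\Id-D^TD),
\]
which gives $\|K_1\|^2\le s_1$. Each row of $K_1$ has squared length at most $2\lambda^2b\le2/m\le2\tau_1$. The same argument applies to $K_2$. So, for $i=1,2$,
\begin{equation}\label{eq:K}
\|C_i^{-1}\|\le1/\gamma_i,\qquad\text{and every row of $K_i$ has length at most }\sqrt{2\tau_i}.
\end{equation}

Let $\tilde U\tilde\Sigma\tilde V^T$ be the SVD of $C_1L_cC_2$. Then $\tilde U=C_1UM_1$ and $\tilde V=C_2VM_2$ for some $r\times r$ matrices $M_i$, and \eqref{eq:K} gives $\|M_i\|\le1/\gamma_i$. Define
\[
F=-K_1D^TK_2^T+C_1\tilde U\tilde V^TC_2 .
\]

\noindent\textbf{(a):} We have $\ip{F-G_{IJ}}{L_c}=\|C_1L_cC_2\|_*-\ip{Z_0}{C_1L_cC_2}\ge0$.

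\smallskip
\noindent\textbf{(b):} The matrix $W'=\gamma C_1^{-1}WC_2^{-1}$ is a contraction, and it satisfies $\tilde U^TW'=0$ and $W'\tilde V=0$. Hence $Z=\tilde U\tilde V^T+W'$ is a contraction. Since $F+\gamma W=-K_1D^TK_2^T+C_1ZC_2$, Lemma~\ref{lem:dkw} gives the claim.

\smallskip
\noindent\textbf{(c):} By \eqref{eq:K}, the rows of $C_1\tilde U=(U-K_1K_1^TU)M_1$ have length at most $(1+\sqrt2)\sqrt{\tau_1}/\gamma_1$. The rows of $C_2\tilde V$ obey the analogous bound. The entries of $K_1D^TK_2^T$ are at most $2\sqrt{\tau_1\tau_2}$ in magnitude. Therefore
\[
\|F\|_\infty\le\frac{8\sqrt{\tau_1\tau_2}}\gamma\le8\sqrt c\,\eta\lambda<\eta\lambda .\qedhere
\]
\end{proof}

Lemmas~\ref{lem:dual} and~\ref{lem:cert} show that $\hat L_{IJ}=L_c$. It remains to control the singular values. By \eqref{eq:sv}, the exceptional rows of $\hat U$ form a matrix of squared norm at most $\lambda^2na$. Those of $\hat V$ have squared norm at most $\lambda^2mb$. Since $\hat U$ and $\hat V$ have orthonormal columns,
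\begin{equation}\label{eq:frames}
\gamma_2^2\Id\preceq\hat U_I^T\hat U_I\preceq\Id,\qquad
\gamma_1^2\Id\preceq\hat V_J^T\hat V_J\preceq\Id .
\end{equation}
The identity $L_c=\hat U_I\hat\Sigma\hat V_J^T$ now gives $\gamma\sigma_k(\hat L)\le\sigma_k(L_c)\le\sigma_k(\hat L)$ for every $k$. In particular, $\hat L$ has rank $r$. This proves Theorem~\ref{thm:main}.\qed

\section{Counterexamples at the Threshold}\label{sec:counter}
When $b$ reaches $1/(\lambda^2m)$, the exceptional columns of $G$ can have norm $1$, and $C_1$ can be singular. The other columns of the solution can then move along the kernel of $C_1$ at almost no cost in nuclear norm. Both constructions exploit this.

\subsection{Proof of Theorem~\ref{thm:sharp}}
Put $\alpha=\lambda\sqrt b$, so that $1/m\le\alpha^2\le1/m+\lambda^2\le2/m$. Let $x$ be the positive unit vector with $x_1=\alpha$ and $x_2=\dots=x_m$. All of its entries are at most $\alpha$. For a large number $K$, define
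\[
u=x+\alpha e_1,\qquad v=(\underbrace{K,\dots,K}_{b},1,\dots,1)^T,\qquad X=L_0=uv^T .
\]
The last $n-b$ columns have $\mu_1\le4\alpha^2m\le8$ and $\mu_2=1$.

Let $w=(e_1-\alpha x)/(1-\alpha^2)$. Then $w\perp x$, $w_1=1$ and $\|w\|_2^2=1/(1-\alpha^2)$. Also $\|w\|_\infty=1$, because $\alpha^2\le2/m\le1-1/m$. The matrix
\[
G=\big[\,x\one^T/\sqrt b\ \ \ \lambda w\one^T\,\big],
\]
whose blocks have $b$ and $n-b$ columns, therefore satisfies $\|G\|_\infty\le\lambda$. Its second block has norm $\beta$, where
\[
\beta^2=\frac{\lambda^2n-\alpha^2}{1-\alpha^2}<1 .
\]

For any matrix $L$, let $L'$ consist of its last $n-b$ columns projected onto $x^\bot$. Choose a contraction $W$ with $x^TW=0$ and $\ip W{L'}=\|L'\|_*$. Adding $(1-\beta)W$ to the second block of $G$ gives a contraction, since the two blocks have orthogonal ranges. Hence $\|L\|_*\ge\ip GL+(1-\beta)\|L'\|_*$, and so
\[
f(L)\ge\ip GX+(1-\beta)\|L'\|_* .
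\]
Direct calculation gives
\[
\ip GX=K\sqrt b\,(1+\alpha^2)+\lambda\alpha(n-b),\qquad
f(xv^T)=\sqrt{K^2b+n-b}+K\sqrt b\,\alpha^2+\lambda\alpha(n-b).
\]
These differ by at most $n/(2K)$, so every solution has $\|\hat L'\|_*\le n/(2K(1-\beta))$.

As $K\to\infty$, each of the last $n-b$ columns of $\hat L$ thus comes within $o(1)$ of some multiple $tx$, uniformly over all solutions. The true column is $u$. The relative error of $tx$ is $|t-2|/2$ in the first entry and $|t-1|$ in the others, and one of these is at least $1/3$. Taking $K$ large completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:collapse}}
Let $H$ be an $R\times R$ Hadamard matrix whose first row and first column consist of ones. Put $Y=H/\sqrt R$, an orthogonal matrix, and $y=Ye_1=\one/\sqrt R$. Call an $R\times R$ matrix $\Delta$ \emph{aligned} if $\Delta_{kj}H_{kj}\ge0$ for all $k,j$, and \emph{strictly aligned} if all these products are positive.

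Let $\epsilon=10^{-3}/\sqrt R$ and $0<\theta\le10^{-3}$. For $1\le k\le R$ define
\[
\omega_k=\theta^{k-1},\qquad t_k=25^{1-k},\qquad \xi_k=t_k\omega_k ,
\]
and put
\[
u=y+\epsilon(\omega+\xi),\qquad v=2e_1+\epsilon Y^T\omega .
\]
We will see that the solutions of RPCA correspond to the symmetric matrices $N\succeq0$ for which $uv^T-NY$ is aligned. The next two lemmas show that such matrices exist and that all of them have high rank.

\begin{lemma}\label{lem:exist}
There is a symmetric $N^\circ\succ0$ such that $uv^T-N^\circ Y$ is strictly aligned.
\end{lemma}
\begin{proof}
Let $N_0$ have entries $\omega_k\omega_lt_{\max(k,l)}$ for $k\ne l$, and diagonal entries $\frac23\omega_k^2t_k$. Dividing entry $(k,l)$ by $\omega_k\omega_l\sqrt{t_kt_l}$ leaves $2/3$ on the diagonal and $5^{-|k-l|}$ elsewhere. The off-diagonal row sums are below $1/2$, so $N_0\succ0$.

The matrix $B_0=\xi\omega^T-N_0$ is upper triangular and nonnegative. Its $k$th diagonal entry is $\omega_k^2t_k/3$. The rest of row $k$ sums to at most $\omega_k^2t_k\theta/(1-\theta)$, which is smaller. All entries of $Y$ have the same magnitude, so $B_0Y$ is strictly aligned.

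Since $Yv=2y+\epsilon\omega$, we have
\[
u(Yv)^T=(y+\epsilon\omega)(y+\epsilon\omega)^T+\epsilon^2\xi\omega^T+(y+\epsilon\omega+2\epsilon\xi)y^T .
\]
Take $N^\circ=(y+\epsilon\omega)(y+\epsilon\omega)^T+\epsilon^2N_0$, and multiply on the right by $Y$. This gives
\[
uv^T-N^\circ Y=\epsilon^2B_0Y+(y+\epsilon\omega+2\epsilon\xi)e_1^T .
\]
The last term is aligned, because the first column of $H$ is positive.
\end{proof}

\begin{lemma}\label{lem:rank}
If $\theta$ is small enough in terms of $R$, then every symmetric $N\succeq0$ for which $uv^T-NY$ is aligned has rank at least $\lfloor R/6\rfloor-1$.
\end{lemma}
\begin{proof}
Let $\Delta$ be $\epsilon^{-2}(uv^T-NY)$ with its first column set to zero, and let $B=\Delta Y^T$. By alignment,
\begin{equation}\label{eq:B}
B_{kl}=\frac1{\sqrt R}\sum_{j\ge2}|\Delta_{kj}|H_{kj}H_{lj},\qquad\text{so that}\qquad|B_{kl}|\le B_{kk}.
\end{equation}
The removed column contributes to $(uv^T-NY)Y^T$ a matrix whose rows are multiples of $y^T$. Hence, for all $z,z'\perp y$,
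\begin{equation}\label{eq:form}
\epsilon^{-2}z^TNz'=\ip z{\omega+\xi}\ip{z'}\omega-z^TBz' .
\end{equation}

We first bound the diagonal of $B$. Fix $s\le R/3$ and $k,l\ge s$, and take $z=z'=e_k-e_l$ in \eqref{eq:form}. Since $N\succeq0$,
\[
(B_{kk}-B_{kl})+(B_{ll}-B_{lk})\le2\omega_s^2 .
\]
Both brackets are nonnegative, so $B_{kk}-B_{kl}\le2\omega_s^2$. Every column $j\ge2$ of $H$ sums to zero, so $|\sum_{l\ge s}H_{lj}|\le s-1\le(R-s+1)/2$. By \eqref{eq:B}, the average of $B_{kl}$ over $l\ge s$ is therefore at most $B_{kk}/2$. It follows that
\begin{equation}\label{eq:diag}
B_{kk}\le4\omega_s^2\qquad\text{whenever }s\le R/3\text{ and }k\ge s .
\end{equation}

Next, for $k,l\le R/3$, put $z_k=e_k-e_R$ and
\[
E_{kl}=\frac{\epsilon^{-2}z_k^TNz_l-\ip{z_k}\omega\ip{z_l}\omega}{\omega_k\omega_l}
=\frac{\ip{z_k}\xi\ip{z_l}\omega-z_k^TBz_l}{\omega_k\omega_l}.
\]
The first expression shows that $E$ is symmetric and that $\rank(E)\le\rank(N)+1$. By \eqref{eq:B} and \eqref{eq:diag} with $s=k$, we have $|z_k^TBz_l|\le2B_{kk}+2B_{RR}\le16\omega_k^2$. For $l<k$, the second expression is thus $t_k+O(\theta)$. By symmetry,
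\[
E_{kl}=t_{\max(k,l)}+O(\theta)\qquad(k\ne l),
\]
with a numerical constant that does not depend on $N$.

Let $h=\lfloor R/6\rfloor$, and consider the submatrix of $E$ on rows $2,4,\dots,2h$ and columns $1,3,\dots,2h-1$. Its entries are within $O(\theta)$ of those of the fixed matrix $[t_{\max(2i,2j-1)}]_{i,j\le h}$. In that matrix, subtract column $j+1$ from column $j$ for $j=1,\dots,h-1$. The result is upper triangular, with diagonal entries $t_{2j}-t_{2j+1}$ for $j<h$ and $t_{2h}$ for $j=h$. It is therefore nonsingular, and $\rank(E)\ge h$ for small $\theta$.
\end{proof}

We now complete the proof. Fix $\theta$ as in Lemma~\ref{lem:rank}. Let $\one$ be the all-ones matrix of size $(m/R)\times(n/R)$, and define the Kronecker products
\[
M=\frac R\epsilon\,(uv^T)\otimes\one,\qquad L^\circ=\frac R\epsilon\,(N^\circ Y)\otimes\one,\qquad G=\lambda H\otimes\one .
\]
We have $\sqrt R\,u_k\in[1,1.002]$, and $|\sqrt R\,v_j/\epsilon-1|\le\theta/(1-\theta)$ for $j\ge2$. Also $0<\sqrt R\,v_1/\epsilon\le2000R+2$. So the entries of $M$ lie in the open intervals stated in the theorem.

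The matrix $G$ has $R$ singular values equal to $1$, and the others are zero. Thus $G\in\mathcal{G}$. If $\ip GL=\|L\|_*$, then the argument for \eqref{eq:sv} shows that $L=(LL^T)^{1/2}G$ and that the columns of $L$ lie in the range of $G$. This means that
\begin{equation}\label{eq:shape}
L=\frac R\epsilon\,(NY)\otimes\one\qquad\text{for some symmetric }N\succeq0 .
\end{equation}
Conversely, every matrix of the form \eqref{eq:shape} has $\ip GL=\|L\|_*$.

By Lemma~\ref{lem:exist}, $X-L^\circ$ has the signs of $G$ for every input $X$ near $M$. For these inputs, $G$ and $L^\circ$ satisfy \eqref{eq:opt}. By Lemma~\ref{lem:opt}, the matrix $L^\circ$, which has rank $R$, is a solution, and every solution has the form \eqref{eq:shape}.

\smallskip
\noindent\textbf{(a):} For $X=M$, the second equation in \eqref{eq:opt} says that $uv^T-NY$ is aligned. By Lemma~\ref{lem:rank}, every solution has rank at least $\lfloor R/6\rfloor-1\ge R/6-2$. The same bound holds for all $X$ near $M$. Otherwise there would be inputs $X_k\to M$ with solutions $L_k$ of smaller rank. These are bounded, since $\|L_k\|_*\le\lambda\|X_k\|_1$, and a limit point would be a solution for $M$ of smaller rank.

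\smallskip
\noindent\textbf{(b):} The matrices \eqref{eq:shape} lie in a fixed linear space of dimension $R(R+1)/2$. For each set of more than $R(R+1)/2$ positions, there is thus a nonzero matrix $\Phi$ supported on that set and orthogonal to this space. A solution can agree with $X$ on the set only if $\ip\Phi X=0$. For $X=\tilde u\tilde v^T$, this is a nontrivial polynomial equation in $(\tilde u,\tilde v)$, so it fails almost everywhere. There are finitely many sets of positions. Hence (b) holds for almost every $(\tilde u,\tilde v)$ near a factorization of $M$.

\smallskip
\noindent\textbf{(c):} The columns of \eqref{eq:shape} are constant on groups of $m/R$ rows. If $R<m$, almost every $\tilde u$ is not of this form.

\smallskip
Almost every $L_0=\tilde u\tilde v^T$ near $M$ therefore has all the stated properties.\qed

\section{Conclusion and Future Work}\label{sec:con}
The number $1/(\lambda^2m)$ decides whether coherent columns can damage the rest of an RPCA solution. Below it, the solution is exact on the core and supplies dictionaries from which LRR recovers the whole matrix. At the threshold, the solution can lose its low rank, its column space and most of its correct entries. Three questions remain open.
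\begin{itemize}
\item[$\diamond$] The matrices in Theorem~\ref{thm:collapse} need high numerical precision. We do not know whether the same collapse occurs for integer matrices with polynomially bounded entries.
\item[$\diamond$] The threshold is a worst-case one, attained when the exceptional columns are parallel. If they point in many directions of a random $r$-dimensional subspace, about $r$ times as many may be harmless.
\item[$\diamond$] For $\lambda\le1/\sqrt{n_1}$, Theorem~\ref{thm:main} needs $r=O(\sqrt{n_2})$. We do not know whether a bound on $\|UV^T\|_\infty$ can replace the bound on $\sqrt{\tau_1\tau_2}$, as it can when $a=b=0$.
\end{itemize}

\appendix
\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
Assume the conclusion of Theorem~\ref{thm:main}. Apply Lemma~\ref{lem:noise} twice more: on the rows $I$ and all columns, with subspaces $U$ and $\{0\}$, and on all rows and the columns $J$, with subspaces $\{0\}$ and $V$. The total failure probability is at most $3n_1^{-10}$. By the first application and the triangle inequality,
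\begin{equation}\label{eq:gain}
\|(S_0)_I-\Delta\|_1\ge\|(S_0)_I\|_1+\eta\|\Delta\|_1\qquad\text{whenever the columns of $\Delta$ lie in $U$.}
\end{equation}

\smallskip
\noindent\textbf{(a):} Both $L_0$ and $L_c=\hat U_I\hat\Sigma\hat V_J^T$ have rank $r$. We can therefore write $L_0=PQ^T$, with $P\in\mathbb{R}^{m\times r}$ and $Q\in\mathbb{R}^{n\times r}$, so that $P_I=\hat U_I$ and $Q_J=\hat V_J\hat\Sigma$. We claim that $Z_1=Q^T$.

Let $Z=Q^T+E$ with $E\ne0$, and put $\Delta=\hat U_IE$. The columns of $\Delta$ lie in $U$, and $\Delta\neq0$ by \eqref{eq:frames}. Every $d\in U$ has $\|d\|_\infty\le\sqrt{\tau_1}\|d\|_2$, and hence $\|d\|_2\le\sqrt{\tau_1}\|d\|_1$. With \eqref{eq:frames}, this gives
\[
s:=\sum_j\|Ee_j\|_2\le\frac{\sqrt{\tau_1}}{\gamma_2}\|\Delta\|_1,\qquad\text{where }\gamma_2=\sqrt{1-\lambda^2na}.
\]
Compare the objective of Step~2 at $Z$ with its value at $Q^T$. On the rows $I$, the residual $X-\hat UQ^T$ equals $(S_0)_I$, so by \eqref{eq:gain} the $\ell_1$ term there rises by at least $\eta\|\Delta\|_1$. On the other $a$ rows it falls by at most $\sqrt a\,s$. The nuclear norm falls by at most $s$. The claim thus follows from
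\[
(1+\sqrt a)\sqrt{\tau_1}<\eta\gamma_2 .
\]
If $a=0$, then $\gamma_2=1$, and this follows from the first condition in \eqref{eq:cond}. If $a\ge1$, it follows from $a\tau_1\le\tau_1/(\lambda^2n)\le\tau_1\tau_2/\lambda^2\le c\eta^2\gamma_2^2$.

The same argument for $X^T$ gives $Z_2=\hat\Sigma P^T$. The output is $P\hat\Sigma\hat\Sigma^{-1}Q^T=L_0$.

\smallskip
\noindent\textbf{(b):} By Theorem~\ref{thm:main}, $\sigma_1(\hat L)/\sigma_r(\hat L)\le\kappa/\gamma<1000$. So no singular value is discarded, and $A$ has column space $U$. The columns of $A$ include the normalized nonzero columns of $L_c$. Each column of $L_c$ has length at most $\sigma_1(L_c)\sqrt{\tau_2}$, and therefore
\[
AA^T\succeq\frac{L_cL_c^T}{\sigma_1(L_c)^2\tau_2},\qquad
\|A^+e_i\|_2\le\frac{\|U^Te_i\|_2}{\sigma_r(A)}\le\kappa\sqrt{\tau_1\tau_2}<\eta\lambda .
\]
Take any $Z$, and put $\Delta=AZ-L_0$. Since $A^+A$ is an orthogonal projection,
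\[
\|Z\|_*\ge\|A^+L_0+A^+\Delta\|_*\ge\|A^+L_0\|_*-\kappa\sqrt{\tau_1\tau_2}\,\|\Delta\|_1 .
\]
Together with \eqref{eq:gain}, this shows that $Z$ has a larger objective value in \eqref{eq:lrr} than $A^+L_0$, unless $\Delta=0$.\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Write $\mu=\mu_2^{(p)}(L_0)$, and let $V_0$ contain the right singular vectors of $L_0$. Take $a=0$, and let the $b=\lfloor n/(2m)\rfloor$ columns of largest leverage be exceptional. Then $\gamma^2\ge1/2$. By H\"older's inequality, the exceptional leverages sum to at most
\[
\mu r\,(b/n)^{1-1/p}\le\mu r\,m^{1/p-1}\le c'\le1/2 .
\]
Hence $(V_0)_J^T(V_0)_J\succeq\Id/2$. It follows that the core has rank $r$, and that deleting the exceptional columns at most doubles the other leverages. By Markov's inequality,
\[
\tau_2\le2\,\frac{\mu r}n\Big(\frac n{b+1}\Big)^{1/p}\le\frac{4\mu r\,m^{1/p}}n .
\]
Since $\tau_1=\mu_1(L_0)r/m$, the hypotheses give
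\[
\tau_1\log n\le c',\qquad \tau_2\log n\le4c',\qquad \tau_1\tau_2\le4c'\lambda^2,\qquad \lambda^2(\rho n+\log n)\le2c' .
\]
For $c'$ small these imply \eqref{eq:cond}. Theorems~\ref{thm:main} and~\ref{thm:alg}(a) complete the proof.\qed

\end{document}
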